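# AUDITING TRANSITION PREDICTIONS: OPTIMAL REGRET EXPONENTS AT EVERY ERROR LEVEL IN SMOOTH, BOUNDED-DENSITY MDPS WITH FULL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic Markov decision processes with an unknown transition kernel and $M$ untrusted predictions of it. Losses are chosen by an oblivious adversary and revealed after each episode. We assume that true and predicted occupancy densities are bounded, and that losses and prediction errors are $\beta$-Hölder on the state space $[0,1]^D$, with known bounds and smoothness. Let $\varepsilon$ be the unknown chi-square error of the best prediction. Our algorithm, TP-Audit, has expected regret

$$\tilde{\mathcal O}\Big(\sqrt T+\min\big\{\varepsilon T,\ T^{\frac{D+\beta}{D+2\beta}}\big\}\Big),$$

with polynomial dependence on the horizon, the density bound and $\ln M$. One accurate prediction therefore gives the known-transition rate $\sqrt T$ in every dimension, while inaccurate predictions leave the minimax exponent unchanged. The dependence on $T$ and $\varepsilon$ is optimal up to logarithms, even for a learner that is told a bound on $\varepsilon$. We also show that minimax robustness forces regret $\tilde\Omega(\sqrt T)$ even when the prediction is exact and the loss is fixed and known.

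## 1 INTRODUCTION

A learner in an unknown Markov decision process (MDP) often starts with a simulator whose accuracy nobody has established. Anonymous (2027) studies this situation for tabular adversarial MDPs with $K$ layers and bandit feedback. Their algorithm TP-FTRL has regret $\tilde{\mathcal O}(K\sqrt{|\mathcal S||\mathcal A|T}\min\{\sqrt{K(1+\kappa)},\sqrt{|\mathcal S|}\})$, where $\kappa$ is a normalized likelihood-ratio statistic comparing empirical and predicted transitions. This statistic includes sampling noise. By Wilks' theorem, even a perfect prediction typically makes $\kappa$ at least of the order of the layer width, up to logarithms, and the gain then disappears. The underlying question remains:

*Can a learner that does not know the accuracy of its predictions do as well as one that does?*

For unrestricted bandits and tabular MDPs, the known answers are negative (Lattimore, 2015; Lyu et al., 2025). We give a positive answer for large and continuous MDPs with bounded occupancy densities and full-information losses. In this setting an accurate prediction changes the exponent of $T$.

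The reason is that testing a model takes fewer samples than learning one. If the prediction error has about $d$ degrees of freedom, learning it costs regret $\sqrt{dT}$. We run a learner with this regret inside the predicted models and execute its policies in roughly a $1/\sqrt d$ fraction of the real episodes. These audits cost $\sqrt T$, and they suffice to detect any error that threatens the worst-case guarantee.

### 1.1 Challenges

**Verification without estimation.** The audits can yield far fewer than $d$ samples, so confidence sets for the kernel are uninformative. We certify a single optimistic value function instead.

**Untrusted coverage.** An incorrect model also mispredicts which states the audits visit, and the real data may avoid the region where the model is wrong. The test must have power under an unknown sampling distribution.

**Exploration under changing losses.** The cost of an audit depends on losses that have not yet been revealed. The audit policies must have low regret themselves, and the main learner must keep up with them when their regret is negative.

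### 1.2 Contributions

Our upper bounds assume oblivious full-information losses, occupancy densities at most $B$, and the approximation condition in Assumption 2.

1. **Worst-case guarantee.** Whatever the size of the prediction error, TP-Audit has regret $\tilde{\mathcal O}(K^3B(\sqrt{dT}+\zeta T))$. Here $\zeta$ is the accuracy of the approximating functions, and $d$ is the dimension spanned by them and their squares.
2. **Error-dependent guarantee.** The same algorithm has regret $\tilde{\mathcal O}(K^3B(\sqrt T+\varepsilon T))$, with no dependence on $d$. Both bounds are polylogarithmic in $M$.
3. **Optimality.** For Hölder MDPs, the minimum of the two bounds is optimal in $T$ and $\varepsilon$ up to logarithms.

We do not claim computational efficiency or optimal dependence on $K$, $B$ and $\ln M$.

## 2 RELATED WORK

**MDPs with unknown transitions.** The tabular adversarial problem with bandit feedback now has near-matching bounds (Li & Tsuchiya, 2026; Zhang, 2026). Smooth MDPs are studied by Maran et al. (2024) and Hu & Simchi-Levi (2026). Our prediction-free fallback combines the confidence sets of Jin et al. (2021) with the coverability argument of Xie et al. (2023), and is included for completeness.

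**Learning with predictions.** Anonymous (2027), Lyu et al. (2025) and Zhang & Sinclair (2026) use possibly incorrect transition information in tabular or linear mixture MDPs. The closest positive result is due to Cutkosky et al. (2022). For stochastic linear bandits on the ball, an accurate action hint lowers regret from $d\sqrt T$ to $\sqrt T$ at no worst-case cost, and $M$ hints cost a factor $M^{2/3}$. Their method replays a fixed perturbed action, whereas a continuous MDP need never revisit a state. To our knowledge, no earlier result obtains a better exponent of $T$ from untrusted transition predictions while retaining the minimax exponent.

**Testing and model selection.** The gap between testing and estimation is classical (Ingster & Suslina, 2003), and tests tolerating chi-square error appear in Acharya et al. (2015). Foster et al. (2019) and Kong et al. (2020) use estimators with $\sqrt d$ sample complexity in contextual bandits. Generic model selection (Agarwal et al., 2017; Lee et al., 2021) loses in the exponent. For example, corralling tuned to preserve $\sqrt T$ turns a guarantee $T^\gamma$ into $T^{2\gamma-1/2}$. Our selection among predictions builds on likelihood-ratio confidence sets and optimistic maximum likelihood (Emmenegger et al., 2023; Liu et al., 2023).

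## 3 PRELIMINARIES

The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_K$, where $\mathcal S_K$ is a single terminal state. The layers are standard Borel spaces and all functions are measurable. The action set $\mathcal A$ is finite, and $\mathcal X_k=\mathcal S_k\times\mathcal A$ for $k<K$. An unknown kernel $P$ leads from $\mathcal X_k$ to $\mathcal S_{k+1}$. We write $Pv(x)=\int v(s')P(ds'|x)$.

The losses $\ell_1,\dots,\ell_T:\bigcup_k\mathcal X_k\to[0,1]$ are fixed in advance. In episode $t$, the learner executes a Markov policy $\pi_t$, observes the trajectory, and then sees the function $\ell_t$. Let $\mathbb P^{P,\pi}$ be the trajectory law and let $V^{P,\pi}(g)=\mathbb E^{P,\pi}\sum_{k<K}g(x_k)$. With $\pi^*$ the best policy in hindsight,

$$Reg_T=\sum_{t=1}^T V^{P,\pi_t}(\ell_t)-\mathrm{OPT},\qquad \mathrm{OPT}=\sum_{t=1}^TV^{P,\pi^*}(\ell_t).$$

The learner receives kernels $\tilde P_1,\dots,\tilde P_M$. A superscript $\theta$ refers to $\tilde P_\theta$. The *prediction error*, which the learner does not know, is

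$$\varepsilon=\min_{\theta\le M}\ \sup_\pi\ \chi^2\big(\mathbb P^{P,\pi}\,\|\,\mathbb P^{\theta,\pi}\big)^{1/2}\in[0,\infty].$$

We denote a minimizing index by $\circ$. Then $|V^{P,\pi}(\ell_t)-V^{\circ,\pi}(\ell_t)|\le K\varepsilon$ for every $\pi$. If $\chi^2(P(\cdot|x)\|\tilde P_\theta(\cdot|x))\le\varepsilon_0^2$ for some $\theta$ and all $x$, then $\varepsilon^2\le(1+\varepsilon_0^2)^K-1$.

**Assumption 1** (Bounded densities)**.** *There are known probability measures $\mu_k$ on $\mathcal X_k$ and a known $B\ge1$ with the following property. For every policy $\pi$, the laws of $x_k$ under $P$ and under each $\tilde P_\theta$ have $\mu_k$-densities $q^{P,\pi},q^{\theta,\pi}\le B$.*

If all transition densities are at most $b$ relative to fixed distributions on the layers, one can take $B=b|\mathcal A|$. No lower bound on densities is required.

**Assumption 2** (Approximation)**.** *There are known linear spaces $\mathcal F_k$ of bounded functions on $\mathcal X_k$ and a known $\zeta\in[0,1]$ such that each of the following is within $\zeta$ of an element of $\mathcal F_k$ in supremum norm:*

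- *every loss $\ell_t$, restricted to $\mathcal X_k$;*
- *every function $(P-\tilde P_\theta)v$ with $v:\mathcal S_{k+1}\to[0,1]$.*

*The spaces $\mathcal G_k=\mathrm{span}\{f,f^2:f\in\mathcal F_k\}$ have dimension at most $d$, where $d\geq1$.*

Every finite MDP satisfies Assumption 2 with $d=|\mathcal S||\mathcal A|$ and $\zeta=0$.

Throughout, $\lambda=6\ln(2MK|\mathcal A|T)$, and $\mathcal O(\cdot)$ hides only absolute constants. We write $\mathrm{TV}$ for total variation distance and $h^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$ for squared Hellinger distance.

**Fact 1** (Cesa-Bianchi & Lugosi, 2006; Even-Dar et al., 2009)**.** *Consider any sequence of at most $n$ losses with values in an interval of length $w$.*

*(a) The exponential-weights mixture of $E$ experts has regret at most $w\sqrt{n\ln E}$ on every prefix. If experts are permanently deleted, this holds against those that remain, since deletion only lowers the total weight.*

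*(b) In a known MDP, running exponential weights at each state on the current policy's action values gives regret at most $K^2w\sqrt{n\ln|\mathcal A|}$ on every prefix. This algorithm is called MDP-E.*

Part (b) follows from (a) and the performance-difference identity, on any state space.

## 4 LEARNING WITH AUDITED PREDICTIONS

Algorithm 1 combines an *explorer*, which chooses the audit policies, with a *main learner*, a *test* and a *fallback*. For sufficiently large absolute constants $c_0,c_1$, set

$$n_0=\lceil\sqrt d\,\rceil,\qquad r=\lceil c_0\lambda\rceil,\qquad N=1+2rn_0,$$
$$H=\max\{3rd,\lceil\zeta^2T\rceil\},\qquad J=\lfloor T/H\rfloor,\qquad R=c_1K^3B\lambda\sqrt{HT}.$$

The first $JH$ episodes form $J$ blocks of length $H$. Note that $N\le H$ and $J\zeta^2\le1$. Let $\bar\ell_j$ be the average loss function of block $j$.

**Algorithm 1:** TP-Audit

**for** $j=1,\dots,J$ **do**

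1. The explorer draws a policy $\sigma_j$.
2. Choose $N$ episodes of the block uniformly at random as *audits*, and execute $\sigma_j$ in them. The main learner plays the other episodes.
3. Give the first audit trajectory to the explorer. Split the others, in order, into $2r$ groups of size $n_0$, to be used only by the test.
4. Continue if some prediction passes the test and satisfies (4) below. Otherwise switch permanently to the fallback.

**end**

If no switch occurs, the main learner plays the last $T-JH$ episodes.

We analyze the explorer, the main learner and the test in the *uninterrupted run*, in which step 4 never switches. The algorithm agrees with this run until it switches.

### 4.1 Selecting among Predictions

The explorer and the main learner use separate copies of a *selector*, which acts for at most $n\le T$ rounds. A selector has at most $2M$ advisors, each attached to a prediction, and a set $\mathcal E\subset(0,1]$ of at most $\lambda$ tolerances. In round $t$, advisor $i$ recommends a policy and has a score $c_t^i\in[0,1]$. Scores are determined before the round and revealed after it.

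The selector runs exponential weights over pairs $(i,\eta)$ with $\eta\in\mathcal E$. The loss of a pair is $c_t^i+\alpha\eta$, where $\alpha=2K\sqrt{B\lambda}$. The selector draws $(i_t,\eta_t)$ and executes the recommendation $\pi_t$ of advisor $i_t$. Let $\theta_t$ be that advisor's prediction.

Let $n_\eta$ count the rounds played so far with tolerance $\eta$, and let $\mathrm{Lik}_\eta(\theta)$ be the likelihood of their trajectories under $\tilde P_\theta$. A pair $(i,\eta)$ with prediction $\theta$ is deleted as soon as

$$\mathrm{Lik}_\eta(\theta)<\exp(-3\lambda-n_\eta\eta^2)\max_{\theta'}\mathrm{Lik}_\eta(\theta').$$

If no pair remains, the selector follows an arbitrary advisor. The next lemma is proved in Appendix A.2.

**Lemma 1.** *Suppose $\varepsilon\le\eta^\circ\in\mathcal E$. With probability at least $1-1/T$, for every round $t$ and every advisor $i$ attached to $\circ$,*

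$$\sum_{\tau\le t}\Big[c_\tau^{i_\tau}+\mathrm{TV}\big(\mathbb P^{P,\pi_\tau},\mathbb P^{\theta_\tau,\pi_\tau}\big)\Big]\le\sum_{\tau\le t}c_\tau^i+\mathcal O\Big(KB\lambda\big(\sqrt{|\mathcal E|n}+\eta^\circ n\big)\Big).\tag{1}$$

*On the same event, with $I_t=\{\tau<t:\eta_\tau=\eta_t\}$,*

$$\sum_{\tau\in I_t}h^2\big(\mathbb P^{P,\pi_\tau},\mathbb P^{\theta_t,\pi_\tau}\big)\le6\lambda+(\varepsilon^2+\eta_t^2)|I_t|.\tag{2}$$

### 4.2 The Explorer and Its Certificates

Let $m=B\sqrt J$. The real coverage, the predicted coverage and the exploration bonus are

$$\nu_j=\sum_{i\le j}q^{P,\sigma_i},\qquad \nu_j^\theta=\sum_{i\le j}q^{\theta,\sigma_i},\qquad b_j^\theta=\frac{2Km}{m+\nu_{j-1}^\theta}.$$

The real coverage $\nu_j$ is used only in the analysis.

The explorer is a selector with one round per block, $n=J$ and $\mathcal E=\{J^{-1/2}\}$. It has one advisor for each $\theta$. This advisor runs MDP-E in $\tilde P_\theta$ on the losses $\bar\ell_j-b_j^\theta$ and recommends the resulting policy $\sigma_j^\theta$. Its score is $\frac23+\frac1{3K^2}V^{\theta,\sigma_j^\theta}(\bar\ell_j-b_j^\theta)$.

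After block $j$, each prediction supplies a *certificate* $U_j^\theta$ with values in $[0,K]$. It vanishes on $\mathcal S_K$, and elsewhere

$$U_j^\theta(s)=\min_a\Big\{\frac1j\sum_{i\le j}\bar\ell_i(s,a)-b_{j+1}^\theta(s,a)+\tilde P_\theta U_j^\theta(s,a)\Big\}_+ .\tag{3}$$

The number $U_j^\theta(s_0)$ is a proposed lower bound on the optimal average loss. The explorer nearly attains the bound proposed by an accurate prediction (Appendix A.3).

**Lemma 2.** *If $\varepsilon\le J^{-1/2}$, then with probability at least $1-1/T$, for all $j\le J$,*

$$\sum_{i\le j}V^{P,\sigma_i}(\bar\ell_i)\le jU_j^\circ(s_0)+\mathcal O(K^3B\lambda\sqrt J).$$

### 4.3 Testing a Certificate

Fix $\theta$, a block $j$ and a layer $k<K$. Let $\phi$ be a vector of at most $d$ functions forming an orthonormal basis of the image of $\mathcal G_k$ in $L_2(\nu_j^\theta\mu_k)$. With $v=U_j^\theta/K$, define

$$E=\{x:\nu_j^\theta(x)>0,\ \|\phi(x)\|^2\le d\},\qquad y(x,s')=v(s')-\tilde P_\theta v(x),$$
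$$\psi(x,s')=\mathbf 1_E(x)\,\big(\phi(x),\ y(x,s')\phi(x)\big).$$

The first half of $\psi$ checks coverage, and the second half checks the Bellman error. For each group index $u\le2r$, sum over the trajectories of group $u$ in blocks $1,\dots,j$ to form

$$Z_u=\frac1{n_0}\sum\psi(x_k,s_{k+1})-\sum_{i\le j}\mathbb E^{\theta,\sigma_i}\psi(x_k,s_{k+1}).$$

Prediction $\theta$ *passes* after block $j$ if, in every layer, $|\langle Z_{2u-1},Z_{2u}\rangle|>400$ for at most $r/2000$ indices $u\le r$. Appendix B proves the following.

**Lemma 3.** *With probability at least $1-1/T$, both statements below hold for all $j\le J$.*

*(a) Every $\theta$ that passes satisfies $jU_j^\theta(s_0)\le\min_\pi\sum_{i\le j}V^{P,\pi}(\bar\ell_i)+\mathcal O(K^2\sqrt J)$.*

*(b) If $\varepsilon\le J^{-1/2}$, then $\circ$ passes.*

### 4.4 The Main Learner and the Fallback

The main learner is a selector acting on the non-audit episodes, with $n=T$ and $\mathcal E=\{2^{-u}:0\le u\le\lceil\log_2T\rceil\}$. It has two advisors for each $\theta$:

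- The first recommends the policy $\pi_t^\theta$ of MDP-E, run in $\tilde P_\theta$ on the losses of all episodes.
- The second recommends the current audit policy $\sigma_j$, or $\pi_t^\theta$ after the last block.

An advisor that recommends $\pi$ has score $V^{\theta,\pi}(\ell_t)/K$. The condition on $\theta$ in step 4 is

$$\text{realized loss in episodes }1,\dots,jH\ \le\ jH\,U_j^\theta(s_0)+R.\tag{4}$$

The fallback is the algorithm of the next lemma, constructed in Appendix C.

**Lemma 4.** *Under Assumptions 1 and 2, there is an algorithm with expected regret $\mathcal O(K^3B\lambda(\sqrt{dT}+\zeta T))$ on every fixed sequence of at most $T$ losses.*

## 5 THEORETICAL RESULTS

All results concern the oblivious, full-information protocol of Section 3. Theorems 1–3 are proved in Appendix D and Theorem 4 in Appendix E.

### 5.1 Worst-Case Regret Bound

**Theorem 1** (Worst-Case Bound)**.** *Under Assumptions 1 and 2, for every $\varepsilon\in[0,\infty]$, TP-Audit satisfies*

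$$\mathbb E\,Reg_T=\mathcal O\Big(K^3B\lambda^{3/2}\big(\sqrt{dT}+\zeta T\big)\Big).$$

### 5.2 Regret Bounds via the Prediction Error

**Theorem 2** (Error-Dependent Bound)**.** *Under Assumptions 1 and 2, TP-Audit with the same parameters satisfies*

$$\mathbb E\,Reg_T=\mathcal O\Big(K^3B\lambda^{3/2}\big(\sqrt T+\varepsilon T\big)\Big).$$

For finite MDPs satisfying Assumption 1, the two theorems give $\tilde{\mathcal O}(K^3B(\sqrt T+\min\{\varepsilon T,\sqrt{|\mathcal S||\mathcal A|T}\}))$ for arbitrary losses.

Now let $\mathcal S_k=[0,1]^D$ for $0<k<K$. Call $g$ *$(\beta,L)$-smooth* if, for every $(s,a)$, some polynomial $p$ of degree less than $\beta$ satisfies $|g(s',a)-p(s')|\le L\|s'-s\|_\infty^\beta$ for all $s'$. A *smooth instance* satisfies Assumption 1 and has $(\beta,L)$-smooth losses and errors $(P-\tilde P_\theta)v$, for all $\theta$ and all $[0,1]$-valued $v$. The parameters $\beta>0$ and $L\geq1$ are known. Put $\gamma=\frac{D+\beta}{D+2\beta}$.

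**Theorem 3** (Unified Bound)**.** *There is $C=C(|\mathcal A|,D,\beta,L)$ such that, on every smooth instance, TP-Audit with piecewise polynomial spaces $\mathcal F_k$ satisfies*

$$\mathbb E\,Reg_T=\mathcal O\Big(K^3B\lambda^{3/2}\big(\sqrt T+\min\{\varepsilon T,\ CT^\gamma\}\big)\Big).$$

**Remark 1** (Parametric simulators)**.** *Suppose the kernels $\tilde P_\vartheta$, $\vartheta\in[0,1]^p$, satisfy the conditions of a smooth instance, and $\chi^2(\tilde P_\vartheta(\cdot|x)\|\tilde P_{\vartheta'}(\cdot|x))\le L_0^2\|\vartheta-\vartheta'\|_\infty^2$ for all $x$. Use a grid of spacing $1/(L_0\sqrt{KT})$ as the predictions. If the family contains $P$, then $\varepsilon^2\le2/T$ and the regret is $\tilde{\mathcal O}(K^3Bp^{3/2}\sqrt T)$. Otherwise it is still $\tilde{\mathcal O}(K^3Bp^{3/2}CT^\gamma)$.*

### 5.3 Lower Bounds

**Theorem 4** (Optimality)**.** *Fix $D,\beta,L$, and let $K=3$, $|\mathcal A|=2$, $B=4$ and $M=1$. There are a prediction $\tilde P$ and a constant $c=c(D,\beta)>0$ with the following properties.*

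*(a) For every $\varepsilon_0\ge0$ and every algorithm, which may know $\varepsilon_0$, some smooth instance with $\varepsilon\le\varepsilon_0$ has*

$$\mathbb E\,Reg_T\ge c\big(\sqrt T+\min\{\varepsilon_0T,\ T^\gamma\}\big).$$

*(b) For every $0<R_0\le cT$ there is a loss function, known in advance and used in every episode, for which the following holds. If an algorithm has expected regret at most $R_0$ on all smooth instances with this loss and prediction, then for $P=\tilde P$ it has*

$$\mathbb E\,Reg_T\ge c\min\big\{R_0,\ (T/R_0)^{1+D/(2\beta)}\big\}.$$

Part (a) matches Theorem 3 at every error level. In part (b), $(1-\gamma)(1+\frac D{2\beta})=\frac12$. Hence a worst-case guarantee $\tilde{\mathcal O}(T^\gamma)$ costs $\tilde\Omega(\sqrt T)$ on an instance where trusting the prediction gives zero regret.

**Remark 2** (Bandit feedback)**.** *Stochastic Bernoulli losses observed only along the trajectory fit our protocol if they are predicted jointly with the next state. Append each loss to the next state and add one layer, so that the loss function becomes fixed and known. The theorems apply whenever this augmented model satisfies their assumptions. We do not cover adversarial losses with bandit feedback. For unpredicted Hölder losses, bandit feedback rules out a $\sqrt T$ rate even with known transitions (Rigollet & Zeevi, 2010, for $\beta\le1$).*

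## 6 CONCLUSION

In smooth MDPs with bounded densities and oblivious full-information losses, not knowing the accuracy of transition predictions costs only logarithmic factors in the dependence on $T$. Efficient implementations, adaptive adversaries, and the sharp dependence on $K$, $B$ and $\ln M$ remain open.

## A PROOFS FOR THE SELECTOR AND THE EXPLORER

### A.1 A Potential Inequality

The following is a form of the coverability argument of Xie et al. (2023).

**Lemma 5.** *Let $q_1,\dots,q_n\le B$ be densities with respect to a probability measure $\mu$, where $n\le T$, and let $\nu_t=\sum_{\tau\le t}q_\tau$.*

*(a) If $m\ge B$, then $\sum_tq_t/(m+\nu_{t-1})\le\lambda$ pointwise.*

*(b) If $|\delta_t|\le1$ and $\int\delta_t^2\nu_{t-1}\,d\mu\le w$ for all $t$, then $\sum_t\int|\delta_t|q_t\,d\mu\le\sqrt{B\lambda n(B+w)}$.*

*Proof.* Since $u\le2\ln(1+u)$ on $[0,1]$, telescoping bounds the sum in (a) by $2\ln(1+n)\le\lambda$. By Cauchy–Schwarz, the square of the sum in (b) is at most

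$$\Big(\sum_t\int\delta_t^2(B+\nu_{t-1})\,d\mu\Big)\Big(\sum_t\int\frac{q_t^2}{B+\nu_{t-1}}\,d\mu\Big)\le n(B+w)\cdot B\lambda.\qquad\square$$

### A.2 Proof of Lemma 1

Consider the rounds played so far with tolerance $\eta$. Over these rounds, let $\Lambda_\eta(\theta)$ be the log-likelihood ratio of $\tilde P_\theta$ to $P$, and let $\mathcal H_\eta(\theta)$ be the sum of $h^2(\mathbb P^{P,\pi_\tau},\mathbb P^{\theta,\pi_\tau})$.

The square root of a one-round likelihood ratio has conditional mean $1-h^2/2$. The reciprocal of the ratio for $\circ$ has conditional mean at most $1+\varepsilon^2$. Thus $\exp(\frac12\Lambda_\eta(\theta)+\frac12\mathcal H_\eta(\theta))$ and $\exp(-\Lambda_\eta(\circ)-n_\eta\varepsilon^2)$ are nonnegative supermartingales. By Ville's inequality, outside an event of probability $(M+1)|\mathcal E|\exp(-\lambda)$, at all times and for all $\theta,\eta$,

$$\Lambda_\eta(\theta)+\mathcal H_\eta(\theta)\le2\lambda,\qquad\Lambda_\eta(\circ)\ge-\lambda-n_\eta\varepsilon^2.$$

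It follows that $(i,\eta^\circ)$ is never deleted when $i$ is attached to $\circ$. An undeleted pair with prediction $\theta$ and tolerance $\eta$ has $\Lambda_\eta(\theta)\ge-4\lambda-n_\eta(\varepsilon^2+\eta^2)$. This proves (2).

Let $\delta_t(x)=\mathrm{TV}(P(\cdot|x),\tilde P_{\theta_t}(\cdot|x))$. Fix a policy $\pi$ and a layer $k$, and let $q,\tilde q$ be the laws of $x_k$ under $P,\tilde P_{\theta_t}$. Using $\mathrm{TV}\le h$, the triangle inequality and data processing,

$$\Big(\int\delta_t^2\,dq\Big)^{1/2}\le h(q\otimes P,q\otimes\tilde P_{\theta_t})\le h(q\otimes P,\tilde q\otimes\tilde P_{\theta_t})+h(\tilde q,q)\le2h(\mathbb P^{P,\pi},\mathbb P^{\theta_t,\pi}).$$

Write $\mathrm{TV}_\tau$ for the total variation term in (1). Coupling the trajectories layer by layer gives $\mathrm{TV}_\tau\le\sum_k\int\delta_\tau q^{P,\pi_\tau}d\mu_k$. Apply Lemma 5(b) and (2) to the $n_\eta$ rounds up to $t$ that have tolerance $\eta$:

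$$\sum_{\tau\le t:\,\eta_\tau=\eta}\mathrm{TV}_\tau\le K\sqrt{B\lambda n_\eta\big(B+24\lambda+4n_\eta(\varepsilon^2+\eta^2)\big)}\le5KB\lambda\sqrt{n_\eta}+\alpha n_\eta(\varepsilon+\eta).$$

Summing over $\eta$ gives

$$\sum_{\tau\le t}(\mathrm{TV}_\tau-\alpha\eta_\tau)\le5KB\lambda\sqrt{|\mathcal E|n}+\alpha\varepsilon n.$$

By Fact 1(a) and the maximal Azuma inequality, outside a further event of probability $\exp(-\lambda)$, for all $t$,

$$\sum_{\tau\le t}(c_\tau^{i_\tau}+\alpha\eta_\tau)\le\sum_{\tau\le t}c_\tau^i+\alpha\eta^\circ n+2(1+\alpha)\sqrt{n\lambda}.$$

Adding the last two displays proves (1). The total failure probability is at most $1/T$. $\square$

### A.3 Proof of Lemma 2

Work on the event of Lemma 1. Along a trajectory, the total of $\bar\ell_i-b_i^{\theta_i}$ lies in $[-2K^2,K]$. Its real and predicted means therefore differ by at most $3K^2\,\mathrm{TV}_i$. Multiply (1) by $3K^2$ and apply Fact 1(b) to advisor $\circ$:

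$$\sum_{i\le j}V^{P,\sigma_i}(\bar\ell_i-b_i^{\theta_i})\le\min_\pi\sum_{i\le j}V^{\circ,\pi}(\bar\ell_i-b_i^\circ)+\mathcal O(K^3B\lambda\sqrt J).$$

The minimum is at most $jU_j^\circ(s_0)$, because $b_i^\circ\ge b_{j+1}^\circ$ and the positive part in (3) only increases the values.

It remains to bound the bonuses. Pointwise,

$$\Big(\sqrt{\nu_{i-1}}-\sqrt{\nu_{i-1}^{\theta_i}}\Big)^2\le\sum_{l<i}\Big(\sqrt{q^{P,\sigma_l}}-\sqrt{q^{\theta_i,\sigma_l}}\Big)^2.$$

By (2) and data processing, the right side has $\mu_k$-integral at most $6\lambda+2\le7\lambda$. On the set $\{\nu_{i-1}>\max(m,4\nu_{i-1}^{\theta_i})\}$ the left side exceeds $m/4$, so this set has $\mu_k$-measure at most $28\lambda/m$. Outside it, $b_i^{\theta_i}\le8Km/(m+\nu_{i-1})$. Lemma 5(a) now yields

$$\sum_{i\le j}V^{P,\sigma_i}(b_i^{\theta_i})\le K\Big(8Km\lambda+2K\cdot JB\cdot\frac{28\lambda}m\Big)=\mathcal O(K^2B\lambda\sqrt J).\qquad\square$$

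## B PROOF FOR THE TEST (LEMMA 3)

The explorer never uses the test trajectories. Conditionally on $\sigma_1,\dots,\sigma_J$, these trajectories are therefore independent, those of block $i$ have law $\mathbb P^{P,\sigma_i}$, and every function $\psi$ is fixed. We condition in this way throughout.

Fix $(\theta,j,k)$. Define the measures $Q=(\nu_j\mu_k)\otimes P$ and $\tilde Q=(\nu_j^\theta\mu_k)\otimes\tilde P_\theta$, each of mass $j$. Since $|y|\le1$ and $y$ has conditional mean zero under $\tilde P_\theta$,

$$\|\psi\|^2\le2d,\qquad\int\psi\psi^\top d\tilde Q\preceq I.\tag{5}$$

The vectors $Z_u$ are independent copies of $Z=z+\sum_lW_l$, where $z=\int\psi\,d(Q-\tilde Q)$. The $W_l$ are independent and centered, with $\|W_l\|^2\le8d/n_0^2\le8$. Let $Z'$ be another independent copy, and put

$$\Gamma=\mathbb EZZ^\top=zz^\top+\mathrm{Cov}(Z),\qquad S=\|\Gamma\|_F,\qquad X=\langle Z,Z'\rangle.$$

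Then $\mathbb EX^2=S^2$ and $S\ge\|z\|^2$.

**Step 1: an accurate prediction has $S\le4$.** Let $\theta=\circ$ and $\varepsilon\le J^{-1/2}$. For any bounded function $g$, two applications of Cauchy–Schwarz give

$$\Big|\int g\,d(Q-\tilde Q)\Big|\le\varepsilon\sum_{i\le j}\big(\mathbb E^{\circ,\sigma_i}g^2\big)^{1/2}\le\Big(\int g^2d\tilde Q\Big)^{1/2}.$$

Taking $g$ linear in $\psi$ and using (5) gives $\|z\|\le1$. Next take $g=\psi^\top G\psi$ with $\|G\|_F=1$. By (5), $\int g^2d\tilde Q\le2d\int\|G\psi\|^2d\tilde Q\le2d$. Hence

$$\Big\|\int\psi\psi^\top dQ\Big\|_F\le\Big\|\int\psi\psi^\top d\tilde Q\Big\|_F+\sqrt{2d}\le2\sqrt{2d}.$$

Since $\mathrm{Cov}(Z)\preceq n_0^{-1}\int\psi\psi^\top dQ$, we obtain $S\le1+2\sqrt2\le4$.

**Step 2: the test separates $S\le4$ from $S\ge800$.** This step assumes no closeness between $Q$ and $\tilde Q$. Let $G\succeq0$ and write $|w|^2=w^\top Gw$. Expanding the fourth power gives $\mathbb E|\sum_lW_l|^4\le3(\sum_l\mathbb E|W_l|^2)^2+\sum_l\mathbb E|W_l|^4$. Together with $|z+w|^4\le8|z|^4+8|w|^4$, this yields

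$$\mathbb E(Z^\top GZ)^2\le24(\operatorname{tr}G\Gamma)^2+8\sum_l\mathbb E(W_l^\top GW_l)^2\le24(\operatorname{tr}G\Gamma)^2+64\|G\|_{\rm op}\operatorname{tr}G\Gamma.\tag{6}$$

Condition on $Z'$ and use the first inequality with $G=Z'Z'^\top$:

$$\mathbb EX^4\le24\,\mathbb E(Z'^\top\Gamma Z')^2+8\sum_l\mathbb E\langle W_l,Z'\rangle^4.$$

By (6) with $G=\Gamma$, the first expectation on the right is at most $24S^4+64S^3$. For the sum, condition on $W_l$ and apply (6) to $Z'$ with $G=W_lW_l^\top$. Since $W_l^\top\Gamma W_l\le8S$,

$$\sum_l\mathbb E\langle W_l,Z'\rangle^4\le(192S+512)\sum_l\mathbb E\,W_l^\top\Gamma W_l\le(192S+512)S^2.$$

Thus $\mathbb EX^4\le S^2(24S+64)^2$. If $S\ge800$, this is at most $625S^4$, and the Paley–Zygmund inequality gives

$$\Pr(|X|>400)\ge\Pr(X^2>S^2/4)\ge\frac{9}{16\cdot625}=9\cdot10^{-4}.$$

If $S\le4$, Markov's inequality gives $\Pr(|X|>400)\le10^{-4}$.

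The test compares the empirical frequency with $5\cdot10^{-4}$. For large $c_0$, Hoeffding's inequality bounds its error probability in either case by $\exp(-\lambda)$. Take a union bound over the at most $MTK$ triples $(\theta,j,k)$. With probability at least $1-1/T$, statement (b) holds and every passing prediction has $\|z\|^2<800$ in every layer.

**Step 3: passing bounds the Bellman error under the predicted coverage.** Let $e_k=(P-\tilde P_\theta)v$ on $\mathcal X_k$, so that $|e_k|\le1$. Choose $f\in\mathcal F_k$ with $\|f-e_k\|_\infty\le\zeta$. Then $|f|\le2$. Put

$$F=\int f^2\nu_j^\theta\,d\mu_k,\qquad g=\mathbf 1_E\,(2fy-f^2).$$

Both $f$ and $f^2$ belong to $\mathcal G_k$. They agree with their expansions in $\phi$ at $\mu_k$-almost every point of $E$. Hence $g=\langle w,\psi\rangle$ almost everywhere under both $Q$ and $\tilde Q$, for a vector $w$ with

$$\|w\|^2=4F+\int f^4\nu_j^\theta\,d\mu_k\le8F.$$

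Under $P$, the conditional mean of $y$ is $e_k$. Whatever the real coverage is,

$$\int g\,dQ=\int_E\big(e_k^2-(e_k-f)^2\big)\nu_j\,d\mu_k\ge-j\zeta^2\ge-1.$$

Because $\int\|\phi\|^2\nu_j^\theta d\mu_k\le d$, the complement of $E$ has $\nu_j^\theta\mu_k$-mass at most $1$. Therefore

$$\int g\,d\tilde Q=-\int_Ef^2\nu_j^\theta\,d\mu_k\le4-F.$$

Subtracting gives $F-5\le\langle w,z\rangle\le80\sqrt F$, so $\sqrt F\le81$. By the triangle inequality,

$$\int e_k^2\,\nu_j^\theta\,d\mu_k\le(\sqrt F+\zeta\sqrt j)^2\le82^2.\tag{7}$$

**Step 4: the certificate is valid.** Write $U=U_j^\theta$ and $b=b_{j+1}^\theta$. Fix a policy $\pi$, and let $V\ge0$ be its value function under $P$ for the loss $\hat\ell=\frac1j\sum_{i\le j}\bar\ell_i$. For $s\in\mathcal S_k$ and every action $a$, equation (3) and $\hat\ell+PV\ge0$ imply

$$U(s)-(\hat\ell+PV)(s,a)\le\{\tilde P_\theta U-PV-b\}_+(s,a)\le\big(\{K|e_k|-b\}_++P\{U-V\}_+\big)(s,a).$$

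Average over $a\sim\pi(\cdot|s)$ and iterate over the layers:

$$U(s_0)-V(s_0)\le\sum_k\int\{K|e_k|-b\}_+\,q^{P,\pi}d\mu_k.$$

Where $\nu_j^\theta\le m$, we have $b\ge K$ and the integrand vanishes. Elsewhere $b\ge Km/\nu_j^\theta$, and the AM–GM inequality gives $\{K|e_k|-b\}_+\le Ke_k^2\nu_j^\theta/(4m)$. Using $q^{P,\pi}\le B$ and (7),

$$U(s_0)-V(s_0)=\mathcal O(K^2B/m)=\mathcal O(K^2/\sqrt J).$$

Multiplying by $j\le J$ proves (a). $\square$

## C THE FALLBACK (LEMMA 4)

Put $\tilde P=\tilde P_1$ and $\xi=\zeta+1/T$. Take a $1/T$-net of $\{f\in\mathcal F_k:\|f\|_\infty\le2\}$ in supremum norm and clip its members to $[-1,1]$. This gives a set $\mathcal N_k$ of size at most $(5T)^d$. It approximates, within $\xi$, every average of losses and every $(P-\tilde P)v$ with $v$ valued in $[0,1]$. Let $\mathcal N=\prod_k\mathcal N_k$.

**Policies.** For each $(l,g)\in\mathcal N^2$, choose a deterministic policy that is greedy for the optimal action values of $\tilde P$ with loss $l+Kg$. These policies form a class $\Pi$ with $\ln|\Pi|\le Kd\lambda$.

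Let $V^*,Q^*$ be the optimal value functions of $P$ for the average $\bar\ell$ of the loss sequence. Then $Q^*$ is also the optimal action-value function of $\tilde P$ for the loss $\bar\ell+(P-\tilde P)V^*$. This loss is within $2K\xi$ of some $l+Kg$, whose optimal action values are thus within $2K^2\xi$ of $Q^*$. Hence $\Pi$ contains a policy that is $4K^3\xi$-optimal for $\bar\ell$ under $P$.

**Algorithm.** For an episode $t$, a policy $\pi\in\Pi$ and $g\in\mathcal N$, set $v_K=0$ and

$$v_k(s)=\operatorname{clip}_{[0,1]}\big[(\ell_t/K+\tilde Pv_{k+1}+g_k)(s,\pi(s))\big],\qquad e_k=(P-\tilde P)v_{k+1}.$$

The true values divided by $K$ lie in $[0,1]$, so clipping does not increase the error. Backward induction gives

$$\big|V^{P,\pi}(\ell_t)/K-v_0(s_0)\big|\le\sum_k\int|g_k-e_k|\,q^{P,\pi}d\mu_k.\tag{8}$$

For $\tau<t$, let $y_{\tau,k}=v_{k+1}(s_{\tau,k+1})-\tilde Pv_{k+1}(x_{\tau,k})$. Call $g$ *admissible* for $(t,\pi)$ if each $g_k$ minimizes $\sum_{\tau<t}(g'(x_{\tau,k})-y_{\tau,k})^2$ over $g'\in\mathcal N_k$ up to an additive error $\iota=c_2(Kd\lambda+T\xi^2)$. Here $c_2$ is a large absolute constant.

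The score of $\pi$ in episode $t$ is the least $v_0(s_0)$ over admissible $g$, or $1$ if there is none. The fallback draws $\pi_t$ by exponential weights on the scores of earlier episodes.

**Analysis.** The increment $(g'-y_{\tau,k})^2-(e_k-y_{\tau,k})^2$, evaluated at $x_{\tau,k}$, is bounded by $4$ in absolute value. Given the past and $\pi_\tau$, its mean is $\int(g'-e_k)^2q^{P,\pi_\tau}d\mu_k$, and its second moment is at most $16$ times this mean. Let $\hat\Delta$ be the sum of the increments over $\tau<t$, and let $\Delta$ be the sum of their conditional means.

Since the losses are fixed, the tuples $(t,\pi,g,k,g')$ index $\exp(\mathcal O(Kd\lambda))$ deterministic functions. By Freedman's inequality and a union bound, with probability at least $1-1/T$, all tuples satisfy

$$|\hat\Delta-\Delta|\le\Delta/2+\mathcal O(Kd\lambda).$$

This event has two consequences.

First, choosing $g_k$ backward in $k$ with $\|g_k-e_k\|_\infty\le\xi$ gives an admissible $g$. By (8), the score of every $\pi$ is at most $V^{P,\pi}(\ell_t)/K+K\xi$.

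Second, every admissible $g$ satisfies $\sum_{\tau<t}\int(g_k-e_k)^2q^{P,\pi_\tau}d\mu_k=\mathcal O(\iota)$. Apply Lemma 5(b) to $(g_k-e_k)/2$, for the $g$ that attains the score of $\pi_t$. By (8), $\sum_tV^{P,\pi_t}(\ell_t)/K$ exceeds the total score of the played policies by at most $\mathcal O(K\sqrt{B\lambda T(B+\iota)})$.

The scores of episode $t$ do not depend on the draw of $\pi_t$. Fact 1(a) therefore bounds the expected regret by

$$\mathcal O\Big(K\sqrt{TKd\lambda}+K^2\sqrt{B\lambda T(B+\iota)}+K^3\xi T\Big)=\mathcal O\big(K^3B\lambda(\sqrt{dT}+\zeta T)\big).\qquad\square$$

## D PROOFS OF THE REGRET BOUNDS

### D.1 Proof of Theorem 1

The expected regret is the expected realized loss minus $\mathrm{OPT}$. Let $j\ge0$ be the number of blocks after which the algorithm continues. We divide the episodes into three parts.

- On the event of Lemma 3, condition (4) and Lemma 3(a) bound the realized loss of the first $jH$ episodes by $\sum_{t\le jH}V^{P,\pi^*}(\ell_t)+\mathcal O(R)$. Here we use $H\sqrt J\le\sqrt{HT}$. The failure event adds at most $K$ in expectation.
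- At most $\min\{H,T\}\le\sqrt{HT}$ further episodes precede the switch or the end. Each costs at most $K$.
- Conditionally on the switching time, Lemma 4 bounds the expected regret of the remaining episodes by $\mathcal O(R)$, since $\sqrt{dT}+\zeta T\le2\sqrt{HT}$.

Hence

$$\mathbb E\,Reg_T=\mathcal O(R).\tag{9}$$

The theorem follows from $\sqrt{HT}=\mathcal O(\sqrt{\lambda dT}+\zeta T)$. $\square$

### D.2 Proof of Theorem 2

If $\varepsilon>1$, the trivial bound $KT$ suffices. If $\varepsilon>\sqrt{H/T}$, then (9) suffices. So assume $\varepsilon\le\min\{1,\sqrt{H/T}\}$, which implies $J\varepsilon^2\le1$, and consider the uninterrupted run.

The main learner has a tolerance $\eta^\circ$ with $\varepsilon\le\eta^\circ\le2\varepsilon+1/T$. Put $R'=K^2B\lambda(\sqrt{\lambda T}+\varepsilon T)$, and let $\pi'_\tau$ be the recommendations of either advisor attached to $\circ$. By Lemma 1 and $|V^{P,\pi}-V^{\circ,\pi}|\le K\varepsilon$, with probability at least $1-1/T$, for all $t$,

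$$\sum_{\text{non-audit }\tau\le t}V^{P,\pi_\tau}(\ell_\tau)\le\sum_{\text{non-audit }\tau\le t}V^{P,\pi'_\tau}(\ell_\tau)+\mathcal O(R').\tag{10}$$

**The algorithm rarely switches.** Apply (10) to the advisor that copies the explorer, and add the audit episodes to both sides. By the maximal Azuma inequality, with probability at least $1-1/T$, the realized loss on every prefix exceeds the sum of its conditional means by at most $K\sqrt{\lambda T}$. On these events and that of Lemma 2, the realized loss after block $j$ is at most

$$H\sum_{i\le j}V^{P,\sigma_i}(\bar\ell_i)+\mathcal O(R')\le jH\,U_j^\circ(s_0)+\mathcal O(K^3B\lambda\sqrt{HT}).$$

The last step uses $\lambda\le H$ and $\varepsilon T\le\sqrt{HT}$. The implied constant does not depend on $c_1$, so $\circ$ satisfies (4) when $c_1$ is large. It also passes the test, by Lemma 3(b). Thus the algorithm switches with probability at most $4/T$, and its expected regret is within $4K$ of that of the uninterrupted run.

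**The audits cost little.** Let $\rho=N/H$ and $a_t=V^{P,\pi_t^\circ}(\ell_t)$. The numbers $a_t$ are deterministic. Each episode of a block is an audit with probability $\rho$, independently of the explorer's policies. Apply (10) with $\pi'_t=\pi_t^\circ$ and take expectations:

$$\mathbb E\sum_tV^{P,\pi_t}(\ell_t)\le(1-\rho)\sum_{t\le T}a_t+\rho\Big(H\,\mathbb E\sum_{j\le J}V^{P,\sigma_j}(\bar\ell_j)+\sum_{t>JH}a_t\Big)+\mathcal O(R').$$

Fact 1(b) gives $\sum_ta_t\le\mathrm{OPT}+\mathcal O(R')$.

We next bound the expression in parentheses. Its last sum is at most $K\sqrt{HT}$. Bonuses and losses are nonnegative, so for $J\geq1$ equation (3) implies

$$JH\,U_J^\circ(s_0)\le\sum_{t\le JH}V^{\circ,\pi^*}(\ell_t)\le\mathrm{OPT}+K\varepsilon T.$$

By Lemma 2, the expression in parentheses is therefore at most $\mathrm{OPT}+\mathcal O(R)$.

It follows that $\mathbb E\,Reg_T=\mathcal O(R'+\rho R)$. Since $N\le6r\sqrt d$ and $H\ge3rd$,

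$$\rho R=c_1K^3B\lambda\,\frac N{\sqrt H}\,\sqrt T=\mathcal O(K^3B\lambda^{3/2}\sqrt T).\qquad\square$$

### D.3 Proof of Theorem 3

Partition $[0,1]^D$ into $u^D$ equal cubes, with $u=\lceil T^{1/(D+2\beta)}\rceil$. For $k\ge1$, let $\mathcal F_k$ consist of the functions that are polynomials of degree less than $\beta$ on each cube, for each action. Let $\mathcal F_0$ contain all functions on $\mathcal X_0$.

Squaring at most doubles the degree, so Assumption 2 holds with

$$\zeta=\min\{1,Lu^{-\beta}\},\qquad d=|\mathcal A|\binom{D+2\lceil\beta\rceil}{D}u^D.$$

Thus $\sqrt{dT}+\zeta T\le CT^\gamma$. Take the smaller of the bounds in Theorems 1 and 2. $\square$

## E PROOF OF THE LOWER BOUNDS (THEOREM 4)

Part (a) uses Assouad's method, and part (b) uses Ingster's mixture method.

**Construction.** Let $\mathcal A=\{\pm1\}$, let each $\mu_k$ be uniform, and write $\mathrm{sg}(s)=\operatorname{sign}(s^{(1)}-\frac12)$. Under $\tilde P$, action $a$ at $s_0$ leads to a uniform point of the half-cube $\{\mathrm{sg}=a\}$. We call action $+1$ at $s_0$ *risky* and action $-1$ *safe*. From layer 1, every action leads to a uniform point of $\mathcal S_2$.

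Fix a nonzero $C^\infty$ function $\varphi$ with values in $[0,1]$, supported inside the open unit cube, and let $\bar\varphi=\int\varphi$. Tile the risky half-cube by $n$ equal cubes, and let $\varphi_i$ be $\varphi$ rescaled to cube $i$. For $\omega\in\{\pm1\}^n$, put

$$w_\omega=\Delta\sum_i\omega_i\varphi_i.$$

The smoothness constant of $w_\omega$ is at most $C(D,\beta)\Delta n^{\beta/D}$. So for all sufficiently small $\Delta\in(0,\frac12]$, we can choose $n\ge c'\Delta^{-D/\beta}$ such that every $w_\omega$ is $(\beta,1)$-smooth. Here $c'=c'(D,\beta)>0$.

The kernel $P_\omega$ equals $\tilde P$, except that its density from $(s,a)\in\mathcal X_1$ is $1+a\,w_\omega(s)\,\mathrm{sg}(s')$. The loss is $g\in[0,1]$ for the risky action, $s^{(1)}$ in layer 2, and zero elsewhere. These are smooth instances with $B=4$ and $\varepsilon\le\Delta$.

From $(s,a)\in\mathcal X_1$, the expected remaining loss is $\frac12+\frac14aw_\omega(s)$. The safe action thus has value $\frac12$, and the best risky policy has value $\frac12+g-\Delta\bar\varphi/4$.

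We generate the risky episodes from an i.i.d. sequence of pairs $(s,\xi)$. Here $s$ is uniform on the risky half-cube, and $\xi\in\{\pm1\}$ has conditional mean $w_\omega(s)$. After action $a$ at $s$, the next state is uniform on $\{\mathrm{sg}=a\xi\}$. All other randomness is independent of $\omega$.

**Part (a).** Take $P=\tilde P$, independent fair-coin losses for the two actions at $s_0$, and zero losses elsewhere. The standard two-expert bound gives regret $\Omega(\sqrt T)$.

For the other term, assume $\varepsilon_0>0$. Take $g=0$ and $\Delta=c''\min\{\varepsilon_0,T^{-\beta/(D+2\beta)}\}$, with $c''\le1$ small enough that $n\ge8T\Delta^2$. Flipping one sign $\omega_i$ changes the law of the first $T$ pairs by a KL divergence of at most $4T\Delta^2/n\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

Let $m_t(s)\in[-1,1]$ be the mean action of $\pi_t$ at $s$, multiplied by its probability of taking the risky action. For uniform $\omega$ and $s$ in cube $i$, the total variation bound gives $\mathbb E[m_t(s)\omega_i]\ge-\frac12$. The expected value of $\pi_t$ is therefore at least $\frac12-\Delta\bar\varphi/8$, and some $\omega$ gives regret at least $\Delta\bar\varphi T/8$. The larger of the two lower bounds proves (a).

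**Part (b).** Take $g=9R_0/T$ and $\Delta=8g/\bar\varphi$. Under $\tilde P$, each risky episode adds $g$ to the expected regret. Under each $P_\omega$, the optimal value is $\frac12-g$, so each safe episode adds $g$.

Let $Y$ be the number of risky episodes and let $N_0=\lfloor\frac12\min\{T,\sqrt n/\Delta^2\}\rfloor$. Compare the law of the first $N_0$ pairs under uniform $\omega$ with their law under $\tilde P$:

$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\frac{\Delta^2\int\varphi^2}{n}\sum_i\omega_i\omega_i'\Big)^{N_0}\le\exp\Big(\frac{N_0^2\Delta^4}{2n}\Big)\le\exp(1/8).$$

The total variation distance between these laws is thus less than $\frac14$. The event $\{Y\le N_0\}$ is determined by the first $N_0$ pairs and by randomness independent of $\omega$.

Under uniform $\omega$, the assumed guarantee gives $R_0\ge\frac{gT}2\Pr(Y\le N_0)$, so $\Pr(Y\le N_0)\le\frac29$. Under $\tilde P$, it follows that $\Pr(Y\le N_0)<\frac12$. The expected regret under $\tilde P$ is then at least

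$$\frac{g(N_0+1)}2\ge\frac g4\min\Big\{T,\frac{\sqrt n}{\Delta^2}\Big\}\ge c\min\big\{R_0,\ (T/R_0)^{1+D/(2\beta)}\big\}.\qquad\square$$
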